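# The value of memory in adversarial sequential hypothesis testing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A defender tests two hypotheses sequentially while an adversary chooses, at a cost, the distribution of each sample. Cao, Zhang, and Zou studied this non-zero-sum game for a memoryless adversary and left Markov adversaries open. We construct asymptotic Nash equilibria for adversaries with growing memory. The alphabet is finite, the hypotheses are disjoint compact sets of fully supported distributions, the costs are continuous, and the adversary randomizes only before play. Let $L$ be the logarithm of the reciprocal error level. For Markov adversaries of order $k=O(\log L)$, we obtain equilibrium utilities at every limiting ratio $(\log L)/k$ except one critical value per hypothesis, where they can jump. Below the critical order, memory gains nothing. Above it, the adversary can imitate mixtures of its actions whose entropy exceeds $(\log L)/k$. For automata with $S$ states and $S\log S=O(L)$, we obtain a single-letter tradeoff between memory, cost, and error exponent. With zero costs, the results give the minimax expected sample sizes to first order.

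**KEYWORDS** Finite automata; Markov adversary; Nash equilibrium; soft covering; SPRT

**SUBJECT CLASSIFICATIONS** 62L10; 62M02; 91A20

## 1. INTRODUCTION

An attacker who can inject false data into a monitored system can often read the data too. It can then change the sign of a bias, move between sensors, or alternate between cheap and expensive attacks, according to a secret function of the measurements. If this function is simple, a sequential detector will learn it. If it is complicated enough, the detector sees only an average of the attacks, which may be much harder to detect than any one of them. It is therefore natural to ask how much memory an attacker needs and what a given amount is worth.

Cao, Zhang, and Zou (2022) modeled sequential detection under attack as a game. The adversary selects $p\in\mathcal P$ under the null hypothesis and $q\in\mathcal Q$ under the alternative, and it pays for both choices. The defender is rewarded with its error exponents. They showed that a sequential probability ratio test (SPRT) is part of an asymptotic equilibrium when a certain fixed point exists. Their samples are independent and identically distributed (i.i.d.), and they proposed finite-order Markov adversaries as a further problem.

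In this article, we treat that problem on finite alphabets and allow the order to grow. With $L$ denoting the logarithm of the reciprocal error level, the relevant order turns out to be proportional to $\log L$. We also treat an adversary that organizes its memory freely, as an automaton with $S$ states. There the relevant scale is $S\log S\asymp L$. In both models the adversary has memory under both hypotheses. We assume no convexity, and the convex hulls of $\mathcal P$ and $\mathcal Q$ may intersect.

The closest work on testing covers the two extremes of memory. At one extreme, Yasodharan and Loiseau (2019) and Pan, Li, and Tan (2022) studied testing games with i.i.d. samples, and Sethi et al. (2026) obtained asymptotically optimal sequential tests for Markov chains on a fixed state space. At the other, Brandão et al. (2020) and Modak et al. (2025) found the fixed-length and sequential exponents against an adversary with unlimited memory, convex action sets, and no costs. History-dependent least favorable distributions also arise in the minimax theory of Fauß, Zoubir, and Poor (2020). Managoli and Prabhakaran (2026) restricted the memory of the defender. To our knowledge, the exponents between the two extremes of adversarial memory were not known.

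There is also a close connection with bounded rationality in repeated games. Peretz (2012) found the value of a zero-sum repeated game for a player with bounded recall. His formula involves actions that are either pure or have sufficiently large entropy, and our Markov formula has the same shape. Neyman (1997) and Neyman and Okada (1999, 2000) studied automata and entropy bounds, including the scale $S\log S$, which also appears in Gossner and Hernández (2003). Our setting requires different proofs. The adversary remembers noisy samples, so it cannot dictate the contents of its own memory. The defender must control exponentially small error probabilities against every opposing rule, at a random stopping time.

Our contributions, under the assumptions of Section 2, are (i) an equilibrium against Markov adversaries of at most logarithmic order, away from a critical ratio; (ii) an equilibrium against automata for every finite limit of $(S\log S)/L$; and (iii) the corresponding minimax sample sizes. Neither equilibrium requires a fixed-point assumption.

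### 1.1. Article Organization

Section 2 defines the game, and Section 3 collects preliminaries. Section 4 states the main theorems and derives them from one lemma for each player. Section 5 gives examples, and Section 6 concludes. The two lemmas are proved in the Appendix.

## 2. PROBLEM FORMULATION

The samples $X_1,X_2,\ldots$ take values in an alphabet $\mathcal X$ of size $m\ge2$. Let $\Delta$ be the set of distributions on $\mathcal X$. Throughout, $\mathcal P,\mathcal Q\subset\Delta$ are nonempty, disjoint, and compact, and their members give every symbol probability at least $\tau>0$. The costs $c_0:\mathcal P\to[0,\infty)$ and $c_1:\mathcal Q\to[0,\infty)$ are continuous.

A *$\mathcal Q$-rule* assigns to each history $X_1,\ldots,X_{t-1}$ the conditional distribution $q_t\in\mathcal Q$ of $X_t$. A $\mathcal P$-rule assigns $p_t\in\mathcal P$ in the same way. We consider two classes of allowed rules.

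- A rule has *order $k$* if it depends only on the *context* $(X_{t-k},\ldots,X_{t-1})$. Samples with nonpositive indices are set to a fixed symbol.
- A rule has *$S$ states* if it depends only on a state in $\{1,\ldots,S\}$. The state starts at 1 and is updated by a deterministic function of the current state and sample. The update function is part of the rule.

The adversary's strategy is a pair $\sigma=(\sigma_0,\sigma_1)$ of finitely supported distributions on allowed $\mathcal P$-rules and $\mathcal Q$-rules. Under $\mathcal H_i$, a rule is drawn secretly from $\sigma_i$ and generates the data. We write $\mathbf P_{\sigma_i}$ and $\mathbf E_{\sigma_i}$ for the resulting probability and expectation.

The defender's strategy is $\delta=(T,d)$, where $T\ge1$ is a stopping time of the samples and $d\in\{0,1\}$ is its decision. Define

$$
\mathcal C_\sigma(\alpha,\beta)=\{\delta:\ \mathbf P_{\sigma_0}(d=1)\le\alpha,\ \mathbf P_{\sigma_1}(d=0)\le\beta,\ \mathbf E_{\sigma_0}T+\mathbf E_{\sigma_1}T<\infty\},
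$$

and let $\mathcal C(\alpha,\beta)=\bigcap_\sigma\mathcal C_\sigma(\alpha,\beta)$. For a weight $\gamma>0$, the utilities are

$$
u_D(\delta,\sigma)=\gamma\frac{|\log\beta|}{\mathbf E_{\sigma_0}T}+\frac{|\log\alpha|}{\mathbf E_{\sigma_1}T},\tag{2.1}
$$

$$
u_A(\delta,\sigma)=-\frac{\mathbf E_{\sigma_0}\sum_{t\le T}c_0(p_t)}{\mathbf E_{\sigma_0}T}-\frac{\mathbf E_{\sigma_1}\sum_{t\le T}c_1(q_t)}{\mathbf E_{\sigma_1}T}-u_D(\delta,\sigma).\tag{2.2}
$$

For a pair of constant rules these are the utilities of Cao, Zhang, and Zou (2022). Their adversary does not randomize, and their proof recalibrates the SPRT thresholds for each pair $(p,q)$. Here one test will meet the error constraints against all strategies. Our equilibrium utilities can therefore differ from theirs even when $k=0$.

## 3. PRELIMINARIES

### 3.1. Asymptotic Nash Equilibrium

All limits are along a sequence $(\alpha,\beta)\to(0,0)$. The memory size and the strategies may vary along it.

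**Definition 3.1.** *The pair $(\delta^*,\sigma^*)$ is an asymptotic Nash equilibrium if $\delta^*\in\mathcal C(\alpha,\beta)$ eventually and*

$$
\sup_\sigma u_A(\delta^*,\sigma)\le u_A(\delta^*,\sigma^*)+o(1),\qquad
\sup_{\delta\in\mathcal C_{\sigma^*}(\alpha,\beta)}u_D(\delta,\sigma^*)\le u_D(\delta^*,\sigma^*)+o(1).
$$

Thus $\delta^*$ must compete even with tests that are valid only against $\sigma^*$.

### 3.2. Notation and Standard Tools

Logarithms are natural unless indicated. We write $H$ for entropy, $KL$ for Kullback–Leibler divergence, $KL(s\|\mathcal P)=\min_{p\in\mathcal P}KL(s\|p)$, and $s\cdot g=\sum_xs(x)g(x)$.

Ville's inequality says that a nonnegative supermartingale starting at 1 reaches $a$ with probability at most $1/a$. The minimax theorem (Sion 1958) allows us to interchange the minimum and supremum of a continuous convex–concave function on convex sets when the minimizing set is compact. For probability measures $\mathbf P,\mathbf P'$ on a finite set,

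$$
\mathbf P'(F)\ge e^{-a}\big[\mathbf P(F)-\mathbf P\{\log(\mathbf P/\mathbf P')>a\}\big].\tag{3.1}
$$

We also use the *soft covering lemma* (Wyner 1975; Han and Verdú 1993). Let $\mu$ be a finitely supported law on distributions over a finite alphabet, with mean $r$, and let $R>\int KL(s\|r)\,d\mu(s)$. Draw at least $e^{bR}$ words $(s_1,\ldots,s_b)$ independently from $\mu^{\otimes b}$. The expected total variation distance between the average of the measures $s_1\otimes\cdots\otimes s_b$ and $r^{\otimes b}$ tends to zero as $b\to\infty$.

## 4. ASYMPTOTIC NASH EQUILIBRIA WITH MEMORY

We first describe the pairs $(C,E)$ of average cost and error exponent available to the adversary under $\mathcal H_1$. Write $c=c_1$. The memoryless pairs form the set

$$
\mathcal G=\{(c(q),KL(q\|\mathcal P)):q\in\mathcal Q\}.
$$

For $r\in\operatorname{conv}\mathcal Q$, let $\bar c(r)$ be the minimum of $\int c\,d\mu$ over laws $\mu$ on $\mathcal Q$ with mean $r$. Let $H_{\max}(\mathcal Q)$ be the largest entropy in $\operatorname{conv}\mathcal Q$. For Markov rules, define

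$$
\mathcal M(\eta)=\mathcal G\cup\big\{(\bar c(r),KL(r\|\operatorname{conv}\mathcal P)):\ r\in\operatorname{conv}\mathcal Q,\ H(r)\ge\eta\big\}.\tag{4.1}
$$

For automata, consider a law $\mu$ on $\mathcal Q$ and a law $\nu$ on $\Delta$ with a common mean $r$. Let $\mathcal R$ be the convex hull of all vectors

$$
(C,D,I,I')=\Big(\int c\,d\mu,\ \int KL(s\|\mathcal P)\,d\nu,\ \int KL(q\|r)\,d\mu,\ \int KL(s\|r)\,d\nu\Big)
$$

obtained in this way. This set is compact. Put $\mathcal S(0)=\mathcal G$ and, for $\kappa>0$,

$$
\mathcal S(\kappa)=\big\{\big(C,\max\{D,I/\kappa,I'/\kappa\}\big):(C,D,I,I')\in\mathcal R\big\}.\tag{4.2}
$$

Here $I$ and $I'$ measure the secret information spent per sample by the rules under the two hypotheses.

We give these sets the subscript 1. The sets with subscript 0 are obtained by interchanging $\mathcal P$ and $\mathcal Q$ and using $c_0$. All minima below are attained by compactness.

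**Theorem 4.1.** *Under the assumptions of Section 2, let the allowed rules have order $k$, where*

$$
\frac{\log|\log\alpha|}{k}\to\eta_1\in(0,\infty],\qquad\frac{\log|\log\beta|}{k}\to\eta_0\in(0,\infty].
$$

*Assume $\eta_1\ne H_{\max}(\mathcal Q)$ and $\eta_0\ne H_{\max}(\mathcal P)$. Let $(C_1,E_1)$ minimize $C+E$ over $\mathcal M_1(\eta_1)$, and let $(C_0,E_0)$ minimize $C+\gamma E$ over $\mathcal M_0(\eta_0)$. Then there is an asymptotic Nash equilibrium $(\delta^*,\sigma^*)$ with*

$$
\frac{|\log\alpha|}{\mathbf E_{\sigma_1^*}T^*}\to E_1,\qquad
\frac{|\log\beta|}{\mathbf E_{\sigma_0^*}T^*}\to E_0,\qquad
u_A(\delta^*,\sigma^*)\to-C_0-C_1-\gamma E_0-E_1.\tag{4.3}
$$

Every fixed order, including $k=0$, corresponds to $\eta_0=\eta_1=\infty$.

**Theorem 4.2.** *Under the assumptions of Section 2, let the allowed rules have $S$ states. Put $K=(m-1)S\log S$, and assume*

$$
K/|\log\alpha|\to\kappa_1\in[0,\infty),\qquad K/|\log\beta|\to\kappa_0\in[0,\infty).
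$$

*Let $(C_1,E_1)$ minimize $C+E$ over $\mathcal S_1(\kappa_1)$, and let $(C_0,E_0)$ minimize $C+\gamma E$ over $\mathcal S_0(\kappa_0)$. Then there is an asymptotic Nash equilibrium satisfying (4.3).*

Both theorems follow from two one-sided lemmas. In these lemmas $L\to\infty$, and one of the following settings holds:

- Rules have order $k$, $(\log L)/k\to\eta\in(0,\infty]\setminus\{H_{\max}(\mathcal Q)\}$, and $\mathcal F=\mathcal M(\eta)$.
- Rules have $S$ states, $K/L\to\kappa\in[0,\infty)$, and $\mathcal F=\mathcal S(\kappa)$.

Let $V=\min_{\mathcal F}(C+E)$.

**Lemma 4.1.** *Fix $\varepsilon>0$. For all large $L$ there is a stopping time $N$ such that $\mathbf P_B(N<\infty)\le e^{-L}/2$ for every allowed $\mathcal P$-rule $B$, and*

$$
(V-\varepsilon)\mathbf E_AT\le\mathbf E_A\sum_{t\le T}c(q_t)+(1+\varepsilon)L\tag{4.4}
$$

*for every allowed $\mathcal Q$-rule $A$ and every bounded stopping time $T\le N$.*

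**Lemma 4.2.** *Fix $(C,E)\in\mathcal F$ and $\varepsilon\in(0,1)$, and put $n=\lfloor L/(E+\varepsilon)\rfloor$. For all large $L$ there are finite mixtures $\pi$ of allowed $\mathcal Q$-rules and $\pi'$ of allowed $\mathcal P$-rules such that:*

*(a) $\mathbf E_\pi\sum_{t\le T}c(q_t)\le(C+\varepsilon)\mathbf E_\pi T+\varepsilon L$ for every stopping time $T$;*

*(b) every $F\subset\mathcal X^n$ with $\mathbf P_\pi(F)\ge\varepsilon$ has $\mathbf P_{\pi'}(F)\ge e^{-(E+\varepsilon/2)n}$.*

*Proof of Theorems 4.1 and 4.2.* Put $L_1=|\log\alpha|$ and $L_0=|\log\beta|$. A rule of order $k$ has $S=m^k$ states, so $K$ is defined in both settings. In both, $\log(1+K)=o(L_i)$ for $i=0,1$.

Fix a small $\varepsilon$. Apply the lemmas with $L_1$ and $(C_1,E_1)$ to obtain $N_1,\pi_1,\pi_1'$. Apply them with the sets interchanged, cost $c_0/\gamma$, level $L_0$, and pair $(C_0/\gamma,E_0)$ to obtain $N_0,\pi_0,\pi_0'$.

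Inequality (4.4) does not force the test to stop against an expensive attack, so we add a safeguard. With zero cost and $\kappa=1$ we have $V>0$, because $D=I=I'=0$ would give a point of $\mathcal P\cap\mathcal Q$. Apply Lemma 4.1 to that problem, with $L=L_1+K$ and with $S'\ge S$ states, where $(m-1)S'\log S'\sim L$. We obtain a stopping time $N_1'$ with

$$
\mathbf P_B(N_1'<\infty)\le\alpha/2,\qquad\mathbf E_AN_1'\le M(L_1+K)\tag{4.5}
$$

for all allowed $B$ and $A$. The constant $M$ does not depend on $\varepsilon$. Define $N_0'$ symmetrically.

Let $T^*=\min\{N_1,N_1',N_0,N_0'\}$, and decide 1 exactly when $T^*=\min\{N_1,N_1'\}$. This test $\delta^*$ belongs to $\mathcal C(\alpha,\beta)$. With $\omega=\varepsilon/(1+K)$, set

$$
\sigma_1^*=(1-\omega)\pi_1+\omega\pi_0',\qquad\sigma_0^*=(1-\omega)\pi_0+\omega\pi_1'.
$$

First, take any $\delta\in\mathcal C_{\sigma^*}(\alpha,\beta)$. Let $n=\lfloor L_1/(E_1+\varepsilon)\rfloor$ and $F=\{T\le n,\ d=1\}$. Then $\mathbf P_{\pi_1'}(F)\le\alpha/\omega=e^{-(1-o(1))L_1}$, so Lemma 4.2(b) gives $\mathbf P_{\pi_1}(F)<\varepsilon$. Also $\mathbf P_{\pi_1}(d=0)\le\beta/(1-\omega)\to0$. Hence $\mathbf P_{\pi_1}(T>n)\ge1-\varepsilon-o(1)$, and uniformly in $\delta$,

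$$
L_1/\mathbf E_{\sigma_1^*}T\le E_1+O(\varepsilon).\tag{4.6}
$$

Second, $\omega(L_1+K)\le\varepsilon L_1$. Lemma 4.2(a), (4.5), and (4.6) therefore give

$$
\frac{\mathbf E_{\sigma_1^*}\sum_{t\le T^*}c_1(q_t)}{\mathbf E_{\sigma_1^*}T^*}\le C_1+O(\varepsilon).\tag{4.7}
$$

Third, apply (4.4) to truncations of $T^*$, pass to the limit, and average over any $\sigma_1$. This yields

$$
\frac{\mathbf E_{\sigma_1}\sum_{t\le T^*}c_1(q_t)+L_1}{\mathbf E_{\sigma_1}T^*}\ge C_1+E_1-O(\varepsilon).\tag{4.8}
$$

Taking $\sigma_1=\sigma_1^*$ shows that (4.6) and (4.7) are equalities up to $O(\varepsilon)$ at $(\delta^*,\sigma^*)$. The same argument applies under $\mathcal H_0$. Thus (4.3) holds up to $O(\varepsilon)$. By (4.6) and (4.8), neither player gains more than $O(\varepsilon)$ by deviating. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

Inequalities (4.6) and (4.8) also solve the minimax problem.

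**Corollary 4.1.** *In either theorem, suppose $c_0=c_1=0$. Then*

$$
\frac{|\log\alpha|}{\inf_{\delta\in\mathcal C(\alpha,\beta)}\sup_\sigma\mathbf E_{\sigma_1}T}\to E_1,\qquad
\frac{|\log\beta|}{\inf_{\delta\in\mathcal C(\alpha,\beta)}\sup_\sigma\mathbf E_{\sigma_0}T}\to E_0,
$$

*and $\delta^*$ attains both limits.*

To interpret the formulas, define

$$
V_{\rm iid}=\min_{\mathcal G}(C+E),\qquad V_{\rm conv}=\min_{r\in\operatorname{conv}\mathcal Q}\big[\bar c(r)+KL(r\|\operatorname{conv}\mathcal P)\big],
$$

and let $r^*$ attain the second minimum. In both models, joint convexity of divergence gives $V_{\rm conv}\le V\le V_{\rm iid}$. In particular, memory does not change $V$ when both sets and the cost are convex.

For Markov rules, $V=V_{\rm iid}$ when $\eta>H_{\max}(\mathcal Q)$, and $V=V_{\rm conv}$ when $\eta\le H(r^*)$. A window is thus useless until its length reaches about $(\log L)/H_{\max}(\mathcal Q)$.

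For automata, $V\le V_{\rm conv}+(\log m)/\kappa$. To see this, let $\bar p=\sum_ia_ip_i$, with $p_i\in\mathcal P$, be nearest to $r^*$. Let $\nu$ give the normalization of $r^*p_i/\bar p$ the weight $a_i\sum_xr^*(x)p_i(x)/\bar p(x)$. Then $\nu$ has mean $r^*$, the chain rule gives $D\le KL(r^*\|\bar p)$, and $I,I'\le\log m$. Hence order $L/\log L$ states suffice to come within any fixed distance of $V_{\rm conv}$, while $o(L/\log L)$ states gain nothing.

## 5. EXAMPLES

We identify a Bernoulli distribution with its mean and describe play under $\mathcal H_1$.

### 5.1. A Cheap Attack and a Discreet Attack

Let $\mathcal P=\{0.1\}$ and $\mathcal Q=\{0.2,0.6\}$, with $c_1(0.2)=0.4\log6$ and $c_1(0.6)=0$. For $r\in[0.2,0.6]$,

$$
\bar c(r)+KL(r\|0.1)=(0.6-r)\log6+KL(r\|0.1)=V_{\rm conv}+KL(r\|0.4),
$$

where $V_{\rm conv}\approx0.670$. Theorem 4.1 gives three phases.

| Range of $\eta_1$ | Distribution played or imitated | Cost $C_1$ | Exponent $E_1$ |
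|---|---|---|---|
| $\eta_1>\log2$ | $0.6$ | $0$ | $0.751$ |
| $H(0.4)<\eta_1<\log2$ | $r\in(0.4,0.5)$ with $H(r)=\eta_1$ | $(0.6-r)\log6$ | $KL(r\Vert0.1)$ |
| $0<\eta_1\le H(0.4)$ | $0.4$ | $0.358$ | $0.311$ |

As $k/\log_2L$ passes 1, the exponent drops from $0.751$ to $0.511$. It then decreases continuously to $0.311$.

### 5.2. Intersecting Convex Hulls

Let $\mathcal P=\{\theta,1-\theta\}$ with $0<\theta<1/2$, let $\mathcal Q=\{1/2\}$, and take zero costs. Against Markov rules, $E_1=KL(1/2\|\theta)$ for $\eta_1>\log2$, and $E_1=0$ for $\eta_1<\log2$. Against automata with $\kappa_1>0$,

$$
E_1=\min_{0\le s\le1/2}\max\big\{KL(s\|\theta),\ KL(s\|1/2)/\kappa_1\big\}.
$$

The lower bound follows by replacing each $s$ with $\min\{s,1-s\}$ and applying Jensen's inequality. Equality is attained by taking $\nu$ uniform on $\{s,1-s\}$. At $\kappa_1=1$, the sequential exponent equals the Chernoff information between $\theta$ and $1/2$.

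## 6. CONCLUSION

We obtained asymptotic equilibria and their utilities for two models of adversarial memory. For a window, the relevant quantity is the entropy of the imitated distribution. For an automaton, it is the information stored in the transition table. The results are first-order and concern finite alphabets. We have not treated the critical ratio in Theorem 4.1, and we do not claim that equilibria are unique. Our test against automata averages over exponentially many rules, and its efficient implementation remains open.

## APPENDIX

### A.1. Proof of Lemma 4.1 for Markov Rules

The test uses a fixed likelihood ratio at rare contexts and learns the distribution at each frequent context.

*Scores.* If $\eta=\infty$, call all $m^k=o(L)$ contexts frequent, and read $\lambda=0$ and $y=0$ below.

Otherwise $k\to\infty$ and $k=O(\log L)$. By compactness there is $\eta'\in(0,\eta)$ such that $\bar c(r)+KL(r\|\operatorname{conv}\mathcal P)>V-\varepsilon$ whenever $r\in\operatorname{conv}\mathcal Q$ and $H(r)\ge\eta'$. The minimax theorem then gives $\lambda\ge0$ with

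$$
\int c\,d\mu+KL(r_\mu\|p)+\lambda(\eta'-H(r_\mu))>V-\varepsilon
$$

for all laws $\mu$ on $\mathcal Q$ and all $p\in\operatorname{conv}\mathcal P$. Here $r_\mu$ is the mean of $\mu$.

Let $(\mu^\circ,p^\circ)$ minimize the left side, and let $r^\circ$ be the mean of $\mu^\circ$. Put $g=\log(r^\circ/p^\circ)$, $\ell=-\log r^\circ$, and $y(q)=q\cdot\ell-\eta'$. Differentiating toward $p\in\mathcal P$ and toward the point mass at $q\in\mathcal Q$ gives

$$
p\cdot e^g\le1,\qquad c(q)+q\cdot g\ge V-\varepsilon+\lambda y(q).\tag{A.1}
$$

The first inequality implies $q\cdot g\le KL(q\|\mathcal P)$. Since also $V\le V_{\rm iid}$,

$$
c(q)+KL(q\|\mathcal P)\ge V-\varepsilon+\lambda y(q)^+.\tag{A.2}
$$

Call a context $w$ *frequent* if $\sum_{i\le k}\ell(w_i)<k\eta'$, and *rare* otherwise. Each frequent context has $(r^\circ)^{\otimes k}$-probability above $e^{-k\eta'}$, so there are at most $e^{k\eta'}=o(L)$ of them. A time is called frequent or rare according to its context.

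*The test.* Let $x_w$ be the string of samples observed so far at context $w$, with length $n_w$ and empirical distribution $\hat s_w$. Let $\mathrm{Lap}$ be the uniform mixture of all i.i.d. laws. Its probability for $x_w$ is the reciprocal of the number of types times the size of the type class. Hence

$$
\mathrm{Lap}(x_w)\ge(n_w+1)^{-m}e^{-n_wH(\hat s_w)}.\tag{A.3}
$$

Define

$$
Z_n=\sum_{t\le n,\ t\text{ rare}}g(X_t)+\sum_{w\text{ frequent}}\log\frac{\mathrm{Lap}(x_w)}{\max_{p\in\mathcal P}p^{\otimes n_w}(x_w)},\qquad N=\inf\{n:Z_n\ge L+\log2\}.
$$

The second sum is a mixture form of the statistic in Wasserman, Ramdas, and Balakrishnan (2020). Under a $\mathcal P$-rule $B$, replace each maximum by the likelihood of $B(w)$. By (A.1), this bounds $e^{Z_n}$ by a nonnegative supermartingale starting at 1. Ville's inequality gives the error bound. Increments of $Z$ are at most $\log(1/\tau)$, so $Z_T\le L+O(1)$ for $T\le N$.

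*Learning.* Fix a $\mathcal Q$-rule $A$. By uniform continuity and Pinsker's inequality, there is $M=M(\varepsilon)$ such that

$$
KL(s\|\mathcal P)\ge KL(q\|\mathcal P)-\varepsilon-M\,KL(s\|q)\qquad(s\in\Delta,\ q\in\mathcal Q).
$$

Using (A.3) twice, with $q=A(w)$, we see that the term of $Z$ belonging to $w$ is at least

$$
n_w\big(KL(q\|\mathcal P)-\varepsilon\big)-M\log\frac{\mathrm{Lap}(x_w)}{q^{\otimes n_w}(x_w)}-(1+M)m\log(n_w+1).
$$

The log ratios sum to the logarithm of a mean-one martingale, so their sum has nonpositive expectation at $T$. Also $(1+M)m\log(n_w+1)\le\varepsilon n_w+O(1)$. Together with (A.1) and (A.2), this gives

$$
\mathbf E_A\Big[Z_T+\sum_{t\le T}c(q_t)\Big]\ge(V-3\varepsilon)\mathbf E_AT+\lambda\mathbf E_AY-o(L),\tag{A.4}
$$

where $Y$ is the sum of $y(q_t)$ over rare $t\le T$ and of $y(q_t)^+$ over frequent $t\le T$.

*Covering the rare times.* It remains to bound $Y$ when $\eta<\infty$. Select the last rare time $t\in(k,T]$, form the block $[t-k,t]$, and repeat to the left of this block. The blocks are disjoint and cover all rare times in $(k,T]$. Uncovered times contribute at least $-O(k)$ to $Y$.

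The variables $\xi_s=\ell(X_s)-q_s\cdot\ell$ are bounded martingale differences. Since $t$ is rare, its block contributes at least

$$
\sum_{s=t-k}^{t}y(q_s)\ge-\Big|\sum_{s=t-k}^{t-1}\xi_s\Big|-O(1).
$$

At most one block starts in $(jk,(j+1)k]$, and only if $T>jk$. The absolute value for that block is at most $2\max_{i\le2k}|\sum_{s=jk+1}^{jk+i}\xi_s|$. By Doob's inequality, this has conditional mean $O(\sqrt k)$ given the first $jk$ samples. Since $\sum_{j\ge0}\mathbf P_A(T>jk)\le1+\mathbf E_AT/k$,

$$
\mathbf E_AY\ge-O\big(k+\mathbf E_AT/\sqrt k\big).
$$

Substituting in (A.4) and renaming $\varepsilon$ proves (4.4). ∎

### A.2. Proof of Lemma 4.2 for Markov Rules

If $(C,E)\in\mathcal G$, use the corresponding constant rule $q$ and its nearest $p\in\mathcal P$. Part (a) is immediate. Part (b) follows from (3.1) and the law of large numbers.

Otherwise $\eta<H_{\max}(\mathcal Q)$. Move the distribution in (4.1) slightly toward one of maximal entropy. We obtain finitely supported laws $\mu$ on $\mathcal Q$ and $\mu'$ on $\mathcal P$, with means $r$ and $\bar p$, such that

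$$
H(r)>\eta,\qquad\int c\,d\mu\le C+\varepsilon/4,\qquad KL(r\|\bar p)\le E+\varepsilon/4.
$$

Draw tables $(A(w))_w$ and $(B(w))_w$ with i.i.d. entries from $\mu$ and $\mu'$. The difficulty is that the chain driven by $A$ might become trapped among contexts it has already visited. We exclude this from all starting contexts at once.

Fix $\eta<h_1<h_2<H(r)$, and let $J=2Mk$ for a large integer constant $M$. A *walk* is the sequence of contexts $W_0=w,W_1,\ldots,W_J$ generated by $A$ from a starting context $w$. A context is *light* if its $r^{\otimes k}$-probability is at most $e^{-kh_2}$. A walk is *good* if $W_t$ is light for $2k\le t\le J$ and $\sum_{t<J}c(A(W_t))\le(C+\varepsilon/2)J$.

Given $A$, let $\phi(A,w)$ be the probability that a walk is not good. Let $\psi(A,w)$ be the probability that two independent walks are both good and have the same endpoint. Call $A$ *regular* if

$$
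\phi(A,w)\le1/k\quad\text{and}\quad\psi(A,w)\le e^{-kh_1}\qquad\text{for every }w.\tag{A.5}
$$

*The table is regular with probability tending to one.* Fix $w$. Run $2k$ walks in succession, independently given $A$, and reveal each entry of $A$ when it is first used. A step is *old* if its context occurred earlier in this or a previous walk, and *new* otherwise. At a new step, the entry has conditional law $\mu$ and the next symbol has conditional law $r$. At every step, each symbol has conditional probability at most $1-\tau$.

Let $t\ge k$. The past through step $t-k$ determines a list of at most $\Lambda=2k(J+1)$ words that contains $W_t$ whenever step $t$ is old. Indeed, the contexts through step $t-k$ are already known, and an equality $W_t=W_s$ with $t-k<s<t$ determines $W_t$ by periodic continuation. Conditionally on this past,

$$
\mathbf P(t\text{ is old})\le\Lambda(1-\tau)^k,\qquad
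\mathbf P(W_t=v,\ \text{steps }t-k,\ldots,t-1\text{ are new})\le r^{\otimes k}(v).\tag{A.6}
$$

Condition on the previous walks. By (A.6) and Hoeffding's inequality, all steps from $k$ onward are new and all contexts from $2k$ onward are light, except with probability $e^{-\Omega(k)}$. The first $k$ steps cost at most $\varepsilon J/8$ if $M$ is large. By Azuma's inequality, the new steps cost at most $(C+3\varepsilon/8)J$, except with probability $e^{-\Omega(k)}$. Each walk therefore fails to be good with conditional probability at most $e^{-\Omega(k)}$. Using $k$ walks,

$$
\mathbf E\,\phi(A,w)^k\le e^{-\Omega(k^2)}.
$$

Now suppose a walk is good and its last step is old. There are two cases.

1. Some old step $t\ge2k$ is immediately preceded by $k$ new steps. Since $W_t$ is light, (A.6) bounds the conditional probability of this case by $J\Lambda e^{-kh_2}$.
2. Every old step $t\ge2k$ has another old step among its $k$ predecessors. Going backward from $J$, each interval $((2i-1)k,2ik]$, $1\le i\le M$, then contains an old step. By (A.6), this has conditional probability at most $(k\Lambda(1-\tau)^k)^M$, which is at most $e^{-kh_2}$ for large $M$ and $k$.

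Applying this bound to every second walk gives

$$
\mathbf E\,\psi(A,w)^k\le(2J\Lambda e^{-kh_2})^k.
$$

By Markov's inequality, (A.5) fails at $w$ with probability at most $e^{-\Omega(k^2)}$. A union bound over the $m^k$ contexts proves the claim.

*Part (a).* Let $\pi$ be the law of $A$ conditioned on regularity, and let $\pi'$ be the law of $B$. For regular $A$, the expected cost of $J$ steps from any context is at most $(C+\varepsilon)J$. Summing over the blocks of length $J$ begun by time $T$ gives expected cost at most $(C+\varepsilon)(\mathbf E_AT+J)$. Since $J=o(L)$, part (a) follows.

*Part (b).* We have $n=e^{k(\eta+o(1))}$. For regular $A$, the Cauchy–Schwarz inequality shows that a walk ends in any specified set of at most $n$ contexts with probability at most

$$
1/k+\sqrt{ne^{-kh_1}}=o(1).
$$

Apply this at time $t-J$ to the set of contexts seen so far. A repetition of one of the intervening contexts has probability at most $J(1-\tau)^k$, by the list argument above. Hence the number $R_n$ of times $t\le n$ with a previously visited context has expectation $o(n)$. The same holds for the unconditioned table.

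Given the past samples, the two unconditioned tables predict $r$ and $\bar p$ at a new context. All their predictive probabilities lie in $[\tau,1]$. Their log likelihood ratio is therefore at most

$$
\sum_{t\le n,\ t\text{ new}}\log\frac{r(X_t)}{\bar p(X_t)}+R_n\log\frac1\tau.
$$

Under the unconditioned table $A$, this is at most $(E+\varepsilon/3)n$ with probability tending to one. Conditioning on regularity changes probabilities by $o(1)$, so (3.1) proves (b). ∎

### A.3. Proof of Lemma 4.1 for Automata

By compactness, $V\to V_{\rm iid}$ as $\kappa\downarrow0$. The case $\kappa=0$ thus follows from the case of small positive $\kappa$ by enlarging $S$. Assume $\kappa>0$.

*Scores.* Apply the minimax theorem to (4.2), and increase the resulting multipliers slightly. We obtain $\theta,\lambda,\lambda'>0$ such that

$$
\theta+\kappa(\lambda+\lambda')\le1+\varepsilon,\qquad C+\theta D+\lambda I+\lambda'I'\ge V\quad\text{on }\mathcal R.
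$$

Let $\Delta'=\{r\in\Delta:\min_xr(x)\ge(1-e^{-\varepsilon})/m\}$, and fix $r\in\Delta'$. Replacing the common mean by $r$ in $I$ and $I'$ can only increase them. Apply the minimax theorem again, with a vector multiplier $g$ for the constraint that $\mu$ and $\nu$ have equal means. After adding a constant to $g$, we obtain

$$
\begin{aligned}
c(q)+\lambda KL(q\|r)+q\cdot g&>V-\varepsilon&&(q\in\mathcal Q),\\
\theta KL(s\|\mathcal P)+\lambda'KL(s\|r)-s\cdot g&>0&&(s\in\Delta).
\end{aligned}\tag{A.7}
$$

These inequalities persist near $r$ and are preserved by convex combinations of $g$. A partition of unity gives a continuous, hence bounded, choice $g=g_r$ on $\Delta'$.

For $p\in\mathcal P$, let $u_{p,r}$ be the distribution proportional to $(p^\theta r^{\lambda'}e^{g_r})^{1/(\theta+\lambda')}$. Taking $s=u_{p,r}$ in (A.7) shows that the normalizing sum is at most 1. Thus, pointwise,

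$$
g_r\le\theta\log(u_{p,r}/p)+\lambda'\log(u_{p,r}/r).\tag{A.8}
$$

*Forecasts.* Choose finite subsets of $\mathcal P$ and $\mathcal Q$ that approximate every member coordinatewise within factors $e^{\pm\varepsilon}$. An *expert* is an $S$-state rule with values in one of these subsets. A rule with $i$ reachable states is represented by at least $(i-1)!$ of the $i^{mi}e^{O(i)}$ possible tables, obtained by relabeling its noninitial states. The logarithm $K'$ of the number of experts therefore satisfies

$$
K'\le K+O(S)=(\kappa+o(1))L.
$$

Given a proposed forecast $r$, a $\mathcal Q$-expert predicts its current distribution. A $\mathcal P$-expert with current distribution $p$ predicts $u_{p,r}$. Weight each expert in proportion to the product of the probabilities that its earlier predictions gave to the observed samples. Let $\bar f_t(r)$ be the weighted average prediction. Brouwer's theorem gives $r_t\in\Delta'$ with

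$$
r_t(x)=e^{-\varepsilon}\bar f_t(r_t)(x)+(1-e^{-\varepsilon})/m\qquad(x\in\mathcal X).
$$

This fixed-point treatment of experts who see the forecast comes from online prediction; see Chernov et al. (2010). The products of the weighted averages telescope. Hence the predictions $f_t$ of every expert satisfy, on every path,

$$
\sum_{t\le n}\log\frac{f_t(X_t)}{r_t(X_t)}\le K'+\varepsilon n.\tag{A.9}
$$

*The test.* Put

$$
Z_n=\sum_{t\le n}g_{r_t}(X_t)-(\theta+\lambda')\varepsilon n,\qquad N=\inf\{n:Z_n\ge\theta(L+\log2)+\lambda'K'\}.
$$

Given a $\mathcal P$-rule $B$, round its values to obtain an expert, and let $u_t$ be that expert's predictions. By (A.8) and (A.9),

$$
Z_n\le\theta\log\prod_{t\le n}\frac{u_t(X_t)}{p_t(X_t)}+\lambda'K'.
$$

The product is a mean-one martingale under $B$, so Ville's inequality gives the error bound.

Given a $\mathcal Q$-rule $A$, rounding and (A.9) give $\mathbf E_A\sum_{t\le T}KL(q_t\|r_t)\le K'+2\varepsilon\mathbf E_AT$. The first line of (A.7) now yields

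$$
\begin{aligned}
(V-O(\varepsilon))\mathbf E_AT-\mathbf E_A\sum_{t\le T}c(q_t)&\le\mathbf E_AZ_T+\lambda K'\\
&\le\theta L+(\lambda+\lambda')K'+O(1)\le(1+\varepsilon+o(1))L.
\end{aligned}
$$

The constant in $O(\varepsilon)$ depends only on $\kappa$. Renaming $\varepsilon$ proves (4.4). ∎

### A.4. Proof of Lemma 4.2 for Automata

For $\kappa=0$, use constant rules as in Appendix A.2. For $\kappa>0$, we first show that an automaton can release almost all the information in its transition table as nearly uniform output.

A *generator* is an automaton with two kinds of states. A reading state consumes one input symbol from $\mathcal X$, which determines the next state. A writing state outputs a letter in $\{0,1\}^j$ and has a single successor.

**Lemma A.1.** *Fix $j\ge1$ and $\rho\in(0,1/3)$, and let the input be i.i.d. with law $q_0\in\mathcal Q$. As $S\to\infty$, there is a random generator with at most $(1-\rho)S+o(S)$ reading states and $o(S)$ writing states such that:*

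*(i) The order of reads and writes depends only on the input. Uniformly over times and inputs, the number of reads is at most $O(\log S)$ plus $o(1)$ times the number of writes.*

*(ii) The first $\lfloor(1-3\rho)K/(j\log2)\rfloor$ letters can be coupled with i.i.d. uniform letters, independent of the input, so that the expected number of disagreements is $o(K)$.*

*Proof.* We use Tunstall (1967) trees, which are grown by repeatedly splitting a most probable leaf into $m$ children. By induction, the leaf probabilities differ by a factor of at most $1/\tau$. A tree with $d$ leaves thus has leaf probabilities in $[\tau/d,1/(\tau d)]$ and depth $O(\log d)$.

*Parameters.* Set

$$
h=\lfloor\log_2S-\sqrt{\log_2S}\rfloor,\qquad J=\lceil h^{1/2}\rceil,\qquad a=\lceil h^{1/3}\rceil.
$$

Let $\mathcal T$ be a Tunstall tree with $\lfloor(1-\rho)S/(J2^h)\rfloor$ internal nodes. Its number of leaves satisfies

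$$
d\sim(1-\rho)(m-1)S/(J2^h),\qquad\log d\asymp\sqrt h.
$$

For a leaf $z$ of probability $P(z)$, define

$$
a_z=adP(z),\qquad\ell_z=\Big\lfloor\frac{(1-\rho)h}{ja_z}\Big\rfloor,\qquad D_z=\Big\lfloor\frac h{j\ell_z}\Big\rfloor.
$$

Then $a_z\asymp a$, $\ell_z\asymp h^{2/3}$, and $D_z\ge(1+\rho)a_z$ for large $S$.

Take a second Tunstall tree with about $h2^h$ leaves. Assign its leaves one at a time to $2^h$ classes, always choosing a class of least current probability. Each class then has probability at most $(1+o(1))2^{-h}$.

*Construction.* Draw the table entries $f_i(v,z)\in\{0,1\}^h$ independently and uniformly, for $1\le i\le J$, $v\in\{0,1\}^h$, and leaves $z$ of $\mathcal T$. The generator repeats the following *episode*. It reads through the second tree to obtain a class $v_0\in\{0,1\}^h$. Then, in each layer $i=1,\ldots,J$, it performs three steps.

1. Read through $\mathcal T$ to a leaf $z$, and set $v_i=f_i(v_{i-1},z)$.
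2. Read $a$ symbols, and identify this string injectively with a point of the field of order $2^{j\ell_z}$.
3. Interpret the first $D_zj\ell_z$ bits of $v_i$ as a polynomial of degree less than $D_z$ over that field. Write its value at the point as a block of $\ell_z$ letters.

In step 1 the state consists of $i$, $v_{i-1}$, and an internal node. This uses at most $(1-\rho)S$ states. In steps 2 and 3 it consists of $i$, $v_i$, $\ell_z$, at most $a$ symbols, and a counter. This uses $J2^he^{O(h^{1/3})}=o(S)$ states. The second tree also uses $o(S)$ states. Every episode has $O(h)$ reads and $\Theta(h^{7/6})$ writes, in an order independent of the table. This proves (i).

*Uniformity.* Consider the first $a2^hd$ episodes. By the law of large numbers, their total number of letters is asymptotic in probability to

$$
a2^hdJ\sum_zP(z)\ell_z\sim(1-\rho)^2K/(j\log2).
$$

With probability tending to one, they contain all the letters in (ii).

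Call a block *spoiled* if its table entry is used by more than $D_z$ of these episodes, or if another episode uses the same entry and evaluation point. Replace each spoiled block by fresh uniform letters.

Condition on the entire input and on $f_1,\ldots,f_{i-1}$. This determines which entry of $f_i$ each episode uses, while these entries remain independent and uniform. Values of a uniform polynomial of degree less than $D_z$ at up to $D_z$ distinct points are independent and uniform. The repaired blocks of layer $i$ are therefore independent and uniform. By induction on $i$, all repaired letters are i.i.d. uniform given the input. If there are too few, append fresh ones.

It remains to show that each block is spoiled with probability $o(1)$. Let $\varpi_i$ be the law of $v_i$ given the table, and put $\chi_i=2^h\sum_v\varpi_i(v)^2-1\ge0$. Two episodes that use different entries reach the same $v_i$ with probability $2^{-h}$. Hence

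$$
\mathbf E\chi_i\le(1+\mathbf E\chi_{i-1})/(\tau d).
$$

Since $\chi_0=o(1)$, we have $\mathbf E\chi_i=o(1)$ uniformly in $i$. The $\varpi_i$-mass of $\{v:2^h\varpi_i(v)>1+\rho/2\}$ is $O(\chi_i)$. So, with probability $1-o(1)$, a given episode enters layer $i$ at a value with $\varpi_{i-1}(v_{i-1})\le(1+\rho/2)2^{-h}$.

Given the table and such an episode, the number of other episodes using its entry is binomial with mean at most $(1+\rho/2)a_z$. By Chebyshev's inequality, it reaches $D_z$ with probability $o(1)$. The expected number that also share its evaluation point is $O(a(1-\tau)^a)=o(1)$. All block lengths are comparable, so (ii) follows. ∎

We now prove Lemma 4.2. Let $(C,E)\in\mathcal S(\kappa)$, and let $\rho$ be small.

*A block code.* Approximate the underlying point of $\mathcal R$ within $\rho$ by an equal-weight average over finitely many pairs $(\mu_i,\nu_i)$, each with a common mean. By Carathéodory's theorem, these laws may be taken finitely supported. Apply soft covering to $\bigotimes_i\mu_i$ and $\bigotimes_i\nu_i$. For some fixed large $b$, with $j=\lfloor b(\kappa E+2\rho)/\log2\rfloor$, we obtain maps

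$$
U:\{0,1\}^j\to\mathcal Q^b,\qquad U':\{0,1\}^j\to\Delta^b.
$$

For a uniform letter, the two induced laws on $\mathcal X^b$ are within total variation $\rho$. By replacing a vanishing fraction of atypical words, we also ensure that every word of $U$ has average cost at most $C+2\rho$, and that every word of $U'$ has average $KL(\cdot\|\mathcal P)$ at most $E+2\rho$.

*The rules.* Define $\pi$ from the random generator. At a reading state, emit a sample from $q_0$ and use it as the input. Replace each writing state by a chain of $b$ states that emits samples according to $U$ of its letter and whose transitions ignore those samples. This uses at most $S$ states.

Let $\mathbf P^\circ$ be the auxiliary law obtained with $U'$ in place of $U$. Replacing each of its emission distributions, including $q_0$, by a nearest member of $\mathcal P$ defines $\pi'$. Part (a) follows pathwise from Lemma A.1(i) and the cost bound on the words of $U$.

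*Coupling.* For small $\rho$,

$$
(\kappa E+2\rho)/(E+\varepsilon)<(1-3\rho)\kappa.
$$

The first $n$ samples therefore use only letters covered by Lemma A.1(ii). Give $\mathbf P_\pi$ and $\mathbf P^\circ$ the same input. Couple each with its version having uniform letters, and couple those two versions block by block. The resulting sequences agree at all reading positions and have expected Hamming distance at most $2\rho n$.

Call two sequences *neighbors* if they differ only at writing positions and in at most $\sqrt\rho\,n$ places. Suppose $\mathbf P_\pi(F)\ge\varepsilon$, and let $F'$ be the set of neighbors of members of $F$. Markov's inequality gives $\mathbf P^\circ(F')\ge\varepsilon-2\sqrt\rho$.

*Change of measure.* Fix the generator. Under the auxiliary law, its log likelihood ratio against the corresponding $\mathcal P$-rule has increments with bounded conditional second moments. Their conditional means sum to at most $(E+3\rho)n$. Apply Chebyshev's inequality and (3.1), and average over the generator. This gives

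$$
\mathbf P_{\pi'}(F')\ge e^{-(E+4\rho)n}\big(\varepsilon-2\sqrt\rho-o(1)\big).
$$

Neighbors drive every rule in $\pi'$ through the same states, so their probabilities differ by a factor of at most $\tau^{-\sqrt\rho\,n}$. Consequently,

$$
\mathbf P_{\pi'}(F')\le\mathbf P_{\pi'}(F)\,(m/\tau)^{\sqrt\rho\,n}\sum_{i\le\sqrt\rho\,n}\binom ni\le e^{\varepsilon n/4}\,\mathbf P_{\pi'}(F)
$$

when $\rho$ is small enough. The last two displays prove (b). ∎
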